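\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\rh}{\widehat{\rho}}
\newcommand{\toP}{\xrightarrow[n\rightarrow\infty]{P}}

\begin{document}
\begin{center}
{\bf\Large A Short Proof of the Validity of Plug-in Bonferroni Adjustments\\
for Exchangeable Normal Test Statistics}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\begin{abstract}
For exchangeable normal test statistics, Bonferroni's correction can be replaced by an exact calibration of the maximum, which depends on the common correlation. The main theorem of Hiltunen and Rho (2026) states that estimating this correlation has an asymptotically negligible effect on the $p$-value. We give a short proof under the same assumptions. Integrating out the common normal factor first reduces the theorem to a bound on one derivative, and no extreme value theory is needed. The argument covers one-sided and two-sided tests together and gives an explicit bound for any number of tests.\\
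\textit{key words}: Equicorrelation, Family-wise error rate, Gaussian maxima, Plug-in $p$-value.
\end{abstract}

\section{Introduction}\label{section:intro}

When many positively correlated tests are run together, Bonferroni's correction holds the family-wise error rate (FWER) far below its nominal level. For $n$ standard normal statistics with common correlation $\rho$, one can use the exact distribution of the maximum instead \citep{dunnett55,gupta73}. \citet{hiltunen26} make this practical by plugging in the estimator of $\rho$ due to \citet{follmann12}. Their main result, Theorem 2, says that the plug-in $p$-value and the exact one agree asymptotically whenever $0<\rho<1$ and the estimation error is $o_P(1/\sqrt{\ln n})$.

This paper gives an elementary proof of that theorem. The original argument conditions on the factor shared by the statistics, which produces the $n$th power of a distribution function. It continues with two applications of the mean value theorem, a Gumbel limit, and dominated convergence. It also discards a factor that need not tend to zero; see Appendix \ref{app:remarks}. We condition on the other $n$ variables. The test then accepts exactly when the common factor falls in an interval, so the $n$th power never appears, and it suffices to see how the probability of that interval moves with $\rho$. The number of tests enters only through a textbook bound on an expected maximum \citep[Section 2.5]{boucheron13}, whose one-line proof we include.

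The ingredients have a history. Writing an equicorrelated maximum as a normal variable plus an independent maximum is classical \citep{berman62,owen62}. The resulting one-sided formula is used, for example, by \citet[Lemma 7.3]{palaisti26}. \citet[Section 3]{giessing23} notes that a positive common correlation gives anti-concentration bounds free of $n$, which is the effect we exploit. Closest in purpose are \citet{datta25}, who justify a plug-in version of a different, one-sided cutoff by means of the Gumbel limit and almost sure convergence of the estimated cutoff. Adapting that route to the present $p$-value would require locating the maximum to within $o_P(1)$, and then a uniformity argument for the random inputs. We need neither step. \citet[Appendix E.5]{ota26} uses a Lipschitz estimate to justify the same sample-variance plug-in for the Cauchy combination test.

General Gaussian comparison inequalities are another natural tool. The bound of \citet[Theorem 2]{cck15} is useful here when the estimation error is $o_P(1/\ln^2 n)$. This covers the sample-variance estimator but not the whole theorem. In fact, no bound for all correlations that depends only on $n$ and the estimation error can suffice, because the theorem is false at $\rho=0$.

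Section \ref{section:method} describes the test and states the theorems, and Section \ref{section:conclusion} concludes. Appendix \ref{app:proofs} contains the complete proofs, which use none of the works just cited. Appendix \ref{app:remarks} supports the two remarks on the discarded factor and on $\rho=0$; the proofs do not depend on it.

\section{Method}\label{section:method}

Throughout, $n\geq 2$, and $X=(X_1,\ldots,X_n)'$ is jointly normal with zero means, unit variances, and a fixed common correlation $\rho\in(0,1)$. This is the global null hypothesis. Write $M_n(X)=\max_i X_i$ and $M_n(|X|)=\max_i|X_i|$, where maxima run over $1\leq i\leq n$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\Psi_{\mu,\sigma}$ be the distribution function of $|Y|$ for $Y\sim N(\mu,\sigma^2)$.

If $Z_0,Z_1,\ldots,Z_n$ are independent standard normal variables, then $X$ has the law of $(\sqrt{\rho}Z_0+\sqrt{1-\rho}Z_i)_{i=1}^n$. For a candidate correlation $r\in[0,1)$, the two maxima therefore have the distribution functions
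\begin{align*}
F_r(t)&=P\Big(\max_i\big|\sqrt{r}Z_0+\sqrt{1-r}Z_i\big|\leq t\Big)
=\int_{-\infty}^{\infty}\Psi^n_{\sqrt{r}z,\sqrt{1-r}}(t)\,\phi(z)\,dz,\\
G_r(t)&=P\Big(\max_i\big(\sqrt{r}Z_0+\sqrt{1-r}Z_i\big)\leq t\Big)
=\int_{-\infty}^{\infty}\Phi^n\Big(\frac{x\sqrt{r}+t}{\sqrt{1-r}}\Big)\phi(x)\,dx.
\end{align*}
The integrals come from conditioning on $Z_0=z$ and on $Z_0=-x$, respectively, which makes the $n$ coordinates independent. The two-sided $p$-value computed with correlation $r$ is
\begin{equation*}\tag{GNP*}
p_0(r)=1-F_r\big(M_n(|X|)\big).
\end{equation*}
\citet{hiltunen26} evaluate it at an estimator $\rh$ that is subject to one condition.

\begin{assumption}\label{assumption:rho}
$\sqrt{2\ln n}\,\big(\sqrt{1-\rho}-\sqrt{1-\rh}\,\big)\toP 0$.
\end{assumption}

This condition implies that $\rh\to\rho$ in probability, so it does not matter how the $p$-value is defined when $\rh\notin[0,1)$. The leading example is built from the unbiased sample variance $s_n^2$ of $X_1,\ldots,X_n$:
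\begin{equation*}\tag{MOM}
\rh_{MOM}=\max(0,\,1-s_n^2).
\end{equation*}
The next three theorems are those of \citet{hiltunen26}, with their numbering. The first, applied with $a_n=2\ln n$, shows that this example meets the condition.

\begin{theorem}\label{thm1}
For every nonnegative sequence $a_n=o(n)$,
$$\sqrt{a_n}\,\big(\sqrt{1-\rho}-\sqrt{1-\rh_{MOM}}\,\big)\toP 0.$$
\end{theorem}

The second is the main theorem.

\begin{theorem}\label{thm2}
For every estimator $\rh$ satisfying Assumption \ref{assumption:rho},
$$\left|\int_{-\infty}^{\infty}\Big(\Psi^n_{\sqrt{\rho}z,\sqrt{1-\rho}}\big(M_n(|X|)\big)
-\Psi^n_{\sqrt{\rh}z,\sqrt{1-\rh}}\big(M_n(|X|)\big)\Big)\phi(z)\,dz\right|\toP 0.$$
Equivalently, $p_0(\rho)-p_0(\rh)\toP 0$.
\end{theorem}

Since $F_\rho$ is continuous, $p_0(\rho)$ is uniform on $(0,1)$ for each $n$. Theorem \ref{thm2} and Slutsky's theorem then give $P(p_0(\rh)\leq\alpha)\to\alpha$ for every $\alpha\in(0,1)$. In other words, the FWER under the global null tends to its nominal level. The third theorem is the one-sided counterpart.

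\begin{theorem}\label{thm3}
For every estimator $\rh$ satisfying Assumption \ref{assumption:rho},
$$\left|\int_{-\infty}^{\infty}\left(\Phi^n\Big(\frac{x\sqrt{\rho}+M_n(X)}{\sqrt{1-\rho}}\Big)
-\Phi^n\Big(\frac{x\sqrt{\rh}+M_n(X)}{\sqrt{1-\rh}}\Big)\right)\phi(x)\,dx\right|\toP 0.$$
\end{theorem}

Theorems \ref{thm2} and \ref{thm3} both follow from one deterministic inequality, Lemma \ref{lemma1} in Appendix \ref{app:proofs}. It says that, away from $r=0$, $F_r(t)$ and $G_r(t)$ are Lipschitz functions of $\sqrt{1-r}$ with a constant of order $\sqrt{\ln n}$. This is exactly the scale in Assumption \ref{assumption:rho}.

\section{Conclusion}\label{section:conclusion}

We proved the main theorem of \citet{hiltunen26} by changing the order of conditioning and bounding one derivative. The proof gives somewhat more than the statement. Its bound is explicit and uniform in the threshold. For the sample-variance estimator, \eqref{eq:mom} and \eqref{eq:plugin} below yield the rate $p_0(\rho)-p_0(\rh_{MOM})=O_P(\sqrt{(\ln n)/n})$. The bound deteriorates as $\rho$ approaches zero, so results that are uniform down to independence need a further argument and a stronger condition on the estimator.

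\appendix
\section{Proofs}\label{app:proofs}

\begin{lemma}\label{lemma1}
For all $r,\rho\in(0,1)$ and $t\in\mathbb{R}$,
$$|F_r(t)-F_\rho(t)|\leq\frac{1+\sqrt{2\ln(2n)}}{\min(r,\rho)}\,\Big|\sqrt{1-r}-\sqrt{1-\rho}\Big|,$$
and the same bound holds for $|G_r(t)-G_\rho(t)|$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lemma1}]
Let $U=\max_i Z_i$, $V=\max_i(-Z_i)$, and $W=\max_i|Z_i|$. These are independent of $Z_0$, and $|U|,|V|\leq W$. Fix $t$ and define
$$h(\sigma,u)=\frac{t-\sigma u}{\sqrt{1-\sigma^2}},\qquad 0<\sigma<1,\quad u\in\mathbb{R}.$$
With $\sigma=\sqrt{1-r}$, the event defining $F_r(t)$ is $\{-h(\sigma,V)\leq Z_0\leq h(\sigma,U)\}$, and the event defining $G_r(t)$ is $\{Z_0\leq h(\sigma,U)\}$. Conditioning on $Z_1,\ldots,Z_n$ gives
\begin{equation}\label{eq:swap}
F_r(t)=E\Big[\big(\Phi(h(\sigma,U))+\Phi(h(\sigma,V))-1\big)^+\Big],
\qquad G_r(t)=E\big[\Phi(h(\sigma,U))\big],
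\end{equation}
where $y^+=\max(y,0)$ accounts for an empty interval. Since $\phi(y)\leq 1/2$ and $|y|\phi(y)\leq 1/2$ for all $y$,
$$\left|\frac{\partial}{\partial\sigma}\Phi(h(\sigma,u))\right|
=\phi(h)\,\frac{\big|\sigma h-u\sqrt{1-\sigma^2}\big|}{1-\sigma^2}
\leq\frac{1+|u|}{2(1-\sigma^2)}.$$
As $\sigma$ moves from $\sqrt{1-r}$ to $\sqrt{1-\rho}$, we have $1-\sigma^2\geq\min(r,\rho)$. Hence each $\Phi$ term in \eqref{eq:swap} changes by at most
$$\frac{1+W}{2\min(r,\rho)}\,\Big|\sqrt{1-r}-\sqrt{1-\rho}\Big|.$$
Each expectation contains at most two such terms, and $y\mapsto y^+$ is $1$-Lipschitz. It therefore remains to show that $E[W]\leq\lambda$, where $\lambda=\sqrt{2\ln(2n)}$. This follows from Jensen's inequality:
\[
e^{\lambda E[W]}\leq E\big[e^{\lambda W}\big]
\leq\sum_{i=1}^nE\big[e^{\lambda Z_i}+e^{-\lambda Z_i}\big]
=2ne^{\lambda^2/2}=e^{\lambda^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
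Let $\sigma=\sqrt{1-\rho}$. Since $\sqrt{1-\rh_{MOM}}=\min(s_n,1)$ and $0<\sigma<1$,
$$\Big|\sqrt{1-\rh_{MOM}}-\sigma\Big|\leq|s_n-\sigma|\leq\frac{|s_n^2-\sigma^2|}{\sigma}\leq\Big|\frac{s_n^2}{\sigma^2}-1\Big|.$$
A common shift does not affect a sample variance, so $s_n^2/\sigma^2$ has the law of the sample variance of $Z_1,\ldots,Z_n$. This has mean $1$ and variance $2/(n-1)$. Thus
\begin{equation}\label{eq:mom}
E\Big[\big(\sqrt{1-\rho}-\sqrt{1-\rh_{MOM}}\,\big)^2\Big]\leq\frac{2}{n-1},
\end{equation}
and Markov's inequality finishes the proof because $a_n/(n-1)\to0$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm2} and \ref{thm3}]
The absolute value displayed in Theorem \ref{thm2} is $|F_\rho(t)-F_r(t)|$ evaluated at $r=\rh$ and $t=M_n(|X|)$. Lemma \ref{lemma1} holds for all $r\in(0,1)$ and all $t$, so we may substitute these random values however they depend on each other. By Assumption \ref{assumption:rho}, the event $\{\rho/2<\rh<1\}$ has probability tending to one. On that event,
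\begin{equation}\label{eq:plugin}
|p_0(\rho)-p_0(\rh)|\leq\frac{2}{\rho}\Big(1+\sqrt{2\ln(2n)}\Big)\Big|\sqrt{1-\rho}-\sqrt{1-\rh}\Big|.
\end{equation}
The right side tends to zero in probability by Assumption \ref{assumption:rho}, since $1+\sqrt{2\ln(2n)}\sim\sqrt{2\ln n}$. This proves Theorem \ref{thm2}. Using $G$ and $M_n(X)$ in place of $F$ and $M_n(|X|)$ proves Theorem \ref{thm3}.
\end{proof}

\section{Remarks on other approaches}\label{app:remarks}

In this appendix, take $X_i=\sqrt{\rho}Z_0+\sqrt{1-\rho}Z_i$, and let $U$ and $W$ be as in the proof of Lemma \ref{lemma1}.

\paragraph{The discarded factor.}
The original proofs of Theorems \ref{thm2} and \ref{thm3} both infer $nq^{n-1}\to0$ from $|q|<1$, where $q$ comes from the mean value theorem. However, $q$ depends on $n$. In the one-sided case $q=\Phi(c_x)$, with $c_x$ between the two arguments of $\Phi^n$ in Theorem \ref{thm3}. The first argument equals $U+(x+Z_0)\sqrt{\rho/(1-\rho)}$. The second differs from it by $o_P(1)$, by Assumption \ref{assumption:rho} and $M_n(X)=O_P(\sqrt{\ln n})$. On the event $\{Z_0>-x\}$, apart from a set of vanishing probability, we thus have $c_x\geq U$ and $nq^{n-1}\geq n\Phi^n(U)$. Since $\Phi^n(U)$ is uniform on $(0,1)$, the factor is of order $n$ on that event.

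\paragraph{The case $\rho=0$.}
Here $M_n(|X|)=W$, and the deterministic choice $\rh=r_n=(\ln n)^{-3/4}$, for $n\geq3$, satisfies Assumption \ref{assumption:rho}. The usual normal tail estimate gives $W=\sqrt{2\ln n}+O_P(\ln\ln n/\sqrt{\ln n})$, and so
$$\max_i\big|\sqrt{r_n}Z_0+\sqrt{1-r_n}Z_i\big|\leq\sqrt{r_n}|Z_0|+\Big(1-\frac{r_n}{2}\Big)W
=\sqrt{2\ln n}-\frac{1+o_P(1)}{\sqrt{2}\,(\ln n)^{1/4}}.$$
For $t_n=\sqrt{2\ln n}-(\ln n)^{-1/3}$, it follows that $F_{r_n}(t_n)\to1$ and $P(W>t_n)\to1$. Hence $p_0(r_n)\to0$ in probability, while $p_0(0)$ is uniform. The hypothesis $\rho>0$ in Theorem \ref{thm2} therefore cannot be dropped.

\end{document}
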